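# DEPTH SUBSTITUTES FOR WIDTH IN GRAPH RECONSTRUCTION FROM LINEAR GNN EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph neural network (GNN) is *reconstructable* if its node embeddings determine the input graph. Known guarantees for random features use a width $d$ that is at least logarithmic in the number of nodes $n$, and they do not improve with the depth $L$. We show that depth can replace width. We study linear message passing on Gaussian features that are hidden from the decoder, with no limit on the decoder's running time. A linear GIN with two self-weights reconstructs every graph of maximum degree $D$ with high probability once $d\ge2$ and $dL\ge CD\log n$. For $D\le n^{1-\delta}$, this product is optimal for all polynomial filters, outside a small set of shifts of the self-weight. For GIN with one self-weight at least $D+1$, we determine the optimal width at every depth, up to constant factors, in the same range of $D$. Finally, one hidden scalar per node and $O(D^{3/2}\log n)$ layers suffice for any independent features of polynomially bounded size and density. This holds regardless of homophily, and after the outputs are rounded to $O(L)$ bits.

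## 1 INTRODUCTION

The expressive power of GNNs is usually measured by the graphs that they can tell apart (Xu et al., 2019). The paper *On Reconstructability of Graph Neural Networks* (Anonymous, n.d.), which we call the GRNN paper, asks instead whether the node embeddings determine the adjacency matrix. It analyzes one layer followed by an inner-product test. Its goal is reconstruction from random features in width $O(\log n)$, independently of the degree. For noisy label features, its guarantee requires homophily.

That analysis leaves open how much of the graph the embeddings contain. An inner-product test is only one decoder, and most networks have several layers. Depth is usually expected to hurt, because repeated aggregation smooths the embeddings (Oono & Suzuki, 2020).

We prove that depth helps. Smoothing confines the output to a thin ellipsoid whose axes depend on the graph. The ellipsoids of different graphs become nearly disjoint as the depth grows. Eventually a single output vector identifies the graph, although its $n$ entries were computed from $n$ unknown inputs.

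Two ideas make this quantitative. First, a matrix inequality shows that $L$ layers separate two graphs at least as well as $L$ independent channels. Second, we attach a subspace of $\mathbb R^{2n}$ to each graph and show that few graphs have subspaces close to a given one. The second step gives the optimal dependence on the degree, with no assumption of expansion or girth.

Our contributions are as follows. The first three concern Gaussian features.

- **A width–depth law.** A linear GIN with two self-weights reconstructs all graphs of maximum degree $D$ when $d\ge2$ and $dL\ge CD\log n$ (Theorem 2).
- **Lower bounds.** For $D\le n/32$, the bound $dL=\Omega(D\log(n/D))$ holds for all polynomial filters at most shifts of the self-weight. It also holds for nonlinear networks whose layers are $O(1)$-bi-Lipschitz and fix the origin (Theorem 3).
- **The width of GRNN.** For $2\le D\le n^{1-\delta}$, the linear GRNN with uniform weights has optimal width $\Theta_\delta(1+D^2L^{-2}\log n+D^{3/2}L^{-1}\log n)$ (Theorem 1 and Corollary 1).
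- **No need for homophily.** One noisy scalar feature per node suffices at depth $O(D^{3/2}\log n)$, if the features are independent with polynomially bounded size and density (Theorem 4).

These results concern information. Our decoders search over all candidate graphs, and we do not claim that they are efficient.

## 2 RELATED WORKS

Chanpuriya et al. (2020) show that bounded-degree graphs have exact asymmetric embeddings of dimension $O(D)$. Their embeddings are constructed for the given graph. For linear GNNs on Gaussian features, Wu et al. (2024) analyze a similarity decoder on sparse random graphs. Their sufficient width is a power of $\log n$ whose exponent grows with the depth. Recent work also studies leakage from spectral embeddings (Nguyen-Cong et al., 2026) and reconstruction attacks beyond homophily (Zhou et al., 2026). Loukas (2020) bounds the product of width and depth from below for other tasks, using communication complexity.

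Recovering a graph from diffused signals with hidden inputs is also a problem in graph signal processing, where the usual method estimates covariance eigenvectors from many signals (Segarra et al., 2017). Each signal corresponds to one of our channels. For Gaussian graphical models with bounded degree and constant edge strength, the optimal number of samples is logarithmic in $n$ (Wang et al., 2010; Misra et al., 2020). We follow that literature in using likelihood comparisons and Fano's inequality. Dagan et al. (2021) estimate Ising models from one sample when the model class has small metric entropy. We know of no earlier guarantee of exact recovery of all bounded-degree graphs from a bounded number of diffused signals with hidden inputs.

Our matrix inequality is due to Araki (1990), and its limiting form is the exponential metric increasing property (Bhatia, 2003). The counting argument uses two known devices. One is covering by perceptron updates (Novikoff, 1962; Zhang, 2002). The other is greedy selection of spanning vectors, as in reduced basis methods (Binev et al., 2011).

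## 3 PRELIMINARY

Let $\mathcal G(n,D)$ be the set of simple graphs on $\{1,\dots,n\}$ with maximum degree at most $D$, where $1\le D<n$. A graph $G$ has adjacency matrix $A$ and degrees $D_i$. Primes mark the objects of a second graph $G'$. Logarithms are natural unless indicated. The letters $C,c$ denote positive absolute constants that may change between statements.

We consider linear GNNs, as in SGC (Wu et al., 2019). The input $X\in\mathbb R^{n\times d}$ has columns $x_1,\dots,x_d$, called *channels*. The output $H$ has columns $P^Lx_\ell$, where

$$P_{\rm GIN}=\alpha I+A,\qquad P_{\rm GCN}=\tfrac12(I+\tilde A).$$

Here $\alpha=1+\epsilon$ is the *self-weight*. The matrix $\tilde A$ has entries $1/\sqrt{D_iD_j}$ on edges and zero elsewhere, so $P_{\rm GCN}$ is the symmetric first-order filter of Kipf & Welling (2017). When all channels share $P$, known invertible weight matrices between layers can be undone, so we omit them.

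A GRNN layer is $(1+\epsilon)h_i+\sum_{j\in N(i)}w_jh_j$. By *uniform GRNN* we mean its linear version with $w_j=1/D$ and the prescribed value $\epsilon=1/2$. Up to scaling, this is GIN with $\alpha=3D/2$.

Except in Section 5.3, the entries of $X$ are independent standard Gaussians.

## 4 THEORETICAL ANALYSIS FRAMEWORK

**Definition 1** (Blind Reconstructability). *A network reconstructs $\mathcal G(n,D)$ with error $\eta$ if there is a decoder $\Psi$ such that $\Pr[\Psi(H)\ne G]\le\eta$ for every $G\in\mathcal G(n,D)$. The decoder knows the architecture, $n$ and $D$. It sees neither $X$ nor any intermediate layer.*

For positive semidefinite $\Sigma,\Sigma'$, let $\beta(\Sigma,\Sigma')=-\log\int\sqrt{d\mu\,d\mu'}$ be the Bhattacharyya distance between $\mu=\mathcal N(0,\Sigma)$ and $\mu'=\mathcal N(0,\Sigma')$. Taking $m$ independent channels multiplies this distance by $m$. Taking a matrix power does at least as well.

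**Proposition 1.** *(Proof in Appendix A.2) For all positive semidefinite $Q,Q'$ and all $m\ge1$,*
$$\beta(Q^m,Q'^m)\ge m\,\beta(Q,Q').$$

The matrices need not commute, so the proposition applies to any two graphs.

### 4.1 GCN AND GIN

**Proposition 2.** *(Proof in Appendix A.3) Let $g=\min\{|2\alpha-k|:k\in\mathbb Z,\ |k|\le D\}$.*

1. *GCN reconstructs $\mathcal G(n,D)$ with error $1/n$ if $dL\ge64D^2\log n$.*
2. *GIN does so if $g>0$ and $dL\ge32g^{-2}(|\alpha|+D)^4\log n$.*
3. *If $2\alpha\in\{2,\dots,D\}$ and $n\ge4\alpha$, then GIN has error at least $1/2$ at every width and depth.*

For bounded degree, one channel and $O(\log n)$ layers therefore suffice for GCN. The same holds for GIN with any fixed irrational $\epsilon$. The common choice $\epsilon=0$ fails already on four-cycles.

### 4.2 COUNTING GRAPHS BY ANGLES

Proposition 2 counts competing graphs by the number of edges changed. This is wasteful. Inserting a biclique changes many edges but few spectral directions, and it also has a short description. The following quantity accounts for both facts.

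**Definition 2** (Angular Separation). *Fix a shift $\theta\in[-\sqrt D,\sqrt D]$ and put $B=(A+\theta I)/\sqrt D$. Define*
$$T=(I+B^2)^{-1/2}(B-B')(I+B'^2)^{-1/2},\qquad s(G,G')=\|T\|_F^2 .$$

The singular values of $T$ are the sines of the principal angles between the subspaces $\{(x,Bx)\}$ and $\{(x,B'x)\}$ of $\mathbb R^{2n}$.

**Proposition 3.** *(Proof in Appendix A.4) There is an absolute constant $C_*$ such that, for every such $\theta$ and every $G\in\mathcal G(n,D)$,*
$$\sum_{G'\in\mathcal G(n,D)\setminus\{G\}}\exp\big(-C_*D\log n\cdot s(G,G')\big)\le\frac1n .$$

All the remaining upper bounds follow by comparing a pairwise error exponent with $s(G,G')$.

## 5 THE WIDTH–DEPTH TRADE-OFF

In every lower bound below, $n$ exceeds an absolute constant and $D\le n/32$.

### 5.1 ONE LARGE SELF-WEIGHT

**Theorem 1.** *(Proof in Appendix A.5) Consider GIN with $\alpha\ge D+1$, and put $\tau=L\sqrt D/\alpha$. It reconstructs $\mathcal G(n,D)$ with error $1/n$ if*
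$$d\ge\frac{CD\log n}{\min(\tau,\tau^2)}.$$
*Conversely, reconstruction with error $1/2$ requires $d\ge cD\log(n/D)/\min(\tau,\tau^2)$.*

Setting $\alpha=3D/2$ gives the following.

**Corollary 1.** *Fix $\delta>0$. For large $n$, $2\le D\le n^{1-\delta}$ and every $L\ge1$, the least width at which uniform GRNN reconstructs $\mathcal G(n,D)$, with error $1/2$ or $1/n$, is*
$$\Theta_\delta\Big(1+\frac{D^2\log n}{L^2}+\frac{D^{3/2}\log n}{L}\Big).$$

With Gaussian features, one layer thus needs width of order $D^2\log n$ under any decoder. The GRNN paper obtains a degree-free bound because its proof of Theorem 3 records the contribution of an edge as $2(1+\epsilon)$. The correct value is $(1+\epsilon)(w_i+w_j)$. Corollary 1 shows that its target width $O(\log n)$ is reached at depth $\Theta(D^{3/2})$.

### 5.2 AN OPTIMAL NETWORK

A self-weight of order $D$ slows the diffusion. Weights of order $\sqrt D$ are faster, but a single such weight can fail, by Proposition 2(3). Two weights remove the ambiguity.

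**Theorem 2.** *(Proof in Appendix A.6) Let $d\ge2$ and $|\theta|\le\sqrt D$. Run GIN with self-weight $\theta+\sqrt D$ on $\lceil d/2\rceil$ channels and $\theta-\sqrt D$ on the others. This network reconstructs $\mathcal G(n,D)$ with error $1/n$ whenever*
$$dL\ge CD\log n .$$

At $L=1$, the bound is elementary, since the difference of the two sample covariances estimates a multiple of $A$. The theorem extends it along the whole curve, down to two channels at depth $O(D\log n)$.

**Theorem 3.** *(Proof in Appendix A.7)*

1. *Let $p_1,\dots,p_d$ be real polynomials of degree at most $L$, and let channel $\ell$ output $p_\ell(A+\theta I)x_\ell$. The shifts $\theta\in[-\sqrt D,\sqrt D]$ for which this network reconstructs $\mathcal G(n,D)$ with error $1/2$ lie in a set of relative measure at most $CdL/(D\log(n/D))$.*
2. *Let a network consist of $L$ maps of $\mathbb R^{n\times d}$ to itself, depending arbitrarily on $G$. Suppose that each fixes the origin and is $K$-bi-Lipschitz in the Frobenius norm. Reconstruction with error $1/2$ requires $dL\log K\ge cD\log(n/D)$.*

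Theorem 2 holds at every shift. Hence, for $D\le n^{1-\delta}$, the least product $dL$ achievable by polynomial filters that work at half of the shifts is $\Theta_\delta(D\log n)$. We do not exclude better behavior at exceptional shifts.

### 5.3 CONTEXTUAL FEATURES AND FINITE PRECISION

Reconstruction from one channel needs neither Gaussian features nor exact outputs. Let $\alpha\ge3D/2$, and normalize the layer as $P=I+A/\alpha$.

**Theorem 4.** *(Proof in Appendix A.8) Let $G\in\mathcal G(n,D)$. Let $x\in\mathbb R^n$ have independent entries, whose laws may depend on $G$ and have densities at most $K$. Let $R\ge1/K$, and suppose that*
$$L\ge C\alpha\big(\sqrt D\log n+\log(KR)\big).$$
*With probability at least $1-1/n-\Pr[\|x\|_\infty>R]$, the following holds for every $h$ with $\|h-P^Lx\|_\infty\le R3^{-L}$. The graph $G$ is the only $G'\in\mathcal G(n,D)$ that satisfies*
$$\|P'^{-L}h\|_2\le2R\sqrt n .$$

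When $\|x\|_\infty\le R$, the outputs have size at most $R(5/3)^L$, so $O(L)$ bits per node give the required accuracy. For bounded $D$, $\alpha=3D/2$ and $KR\le n^{O(1)}$, each embedding is one number of $O(\log n)$ bits.

A coordinate of the contextual features in the GRNN paper is a label indicator plus independent Gaussian noise. For fixed positive noise levels, Theorem 4 applies to every assignment of labels, and so to every homophily ratio. It also applies to one coordinate of features sampled uniformly from the unit sphere in $\mathbb R^d$, for $d\ge3$. If $x\ge0$, ReLU activations may be inserted between the layers, since they do not change the output.

## 6 CONCLUSION

For linear GNNs on hidden Gaussian features, depth can replace width. A product $dL$ of order $D\log n$ suffices for all graphs of maximum degree $D$. For $D\le n^{1-\delta}$, it is necessary in the sense of Theorem 3. In particular, a narrow and heavily smoothed embedding can still determine every edge. The main open question is whether a polynomial-time decoder can work at bounded width and logarithmic depth.

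# A PROOFS

## A.1 NOTATIONS AND TOOLS

We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. Singular values $\sigma_k$ are in decreasing order, and $\Delta=A-A'$. Majorization is written $u\prec v$. It implies $\sum f(u_k)\le\sum f(v_k)$ for convex $f$. Weak majorization implies the same for increasing convex $f$.

**Testing.** Take densities $f_G$ with respect to the sum of the finitely many output laws. Since $\Pr_G[f_{G'}\ge f_G]\le\int\sqrt{f_Gf_{G'}}$, maximum likelihood has error at most
$$\sum_{G'\ne G}\exp\Big(-\sum_{\ell=1}^d\beta(\Sigma_\ell,\Sigma'_\ell)\Big),\tag{1}$$
where $\Sigma_\ell$ is the covariance of output channel $\ell$. By data processing, adding the same positive semidefinite matrix to both covariances cannot increase $\beta$.

For positive definite $\Sigma,\Sigma'$, let $\lambda(\Sigma,\Sigma')$ list the logarithms of the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Simultaneous diagonalization gives
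$$\beta(\Sigma,\Sigma')=\tfrac12\sum_k\log\cosh(\lambda_k/2).\tag{2}$$

**Majorization.** Araki (1990) proves that, for positive definite $U,V$ and $m\ge1$, the eigenvalues of $(U^{1/2}VU^{1/2})^m$ are log-majorized by those of $U^{m/2}V^mU^{m/2}$. Thus
$$m\,\lambda(Q,Q')\prec\lambda(Q^m,Q'^m).\tag{3}$$
Applying (3) to $m$-th roots and letting $m\to\infty$ gives
$$\operatorname{eig}(\log Q'-\log Q)\prec\lambda(Q,Q').\tag{4}$$
For positive definite $P,P'$ and $E=\log P-\log P'$, we have $P-P'=\int_0^1P^uEP'^{1-u}\,du$. Hence, for every $r$,
$$\sum_{k\le r}\sigma_k(P-P')\le\max(\|P\|,\|P'\|)\sum_{k\le r}\sigma_k(E).\tag{5}$$

**Lemma 1.** *If $\Sigma,\Sigma'\succeq0$ and $\Sigma+\Sigma'\preceq S$ with $S$ positive definite, then*
$$\beta(\Sigma,\Sigma')\ge\tfrac14\|S^{-1/2}(\Sigma-\Sigma')S^{-1/2}\|_F^2.$$

*Proof.* First let both matrices be definite. We have $\log\cosh u=-\frac12\log(1-\tanh^2u)\ge\frac12\tanh^2u$. The numbers $\tanh(\lambda_k/2)$ are the eigenvalues of $(\Sigma+\Sigma')^{-1}F$, where $F=\Sigma'-\Sigma$. So (2) gives $\beta\ge\frac14\operatorname{tr}(MFMF)$ with $M=(\Sigma+\Sigma')^{-1}$. This trace is monotone in $M\succeq0$, and $M\succeq S^{-1}$.

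In general, add $tS$ to both matrices, use data processing, and let $t\to0$. ∎

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For large $n$ and $D\le n/32$, there is a family $\mathcal F$ of $D$-regular graphs on $2\lfloor n/2\rfloor$ nodes such that:*

1. *every adjacency eigenvalue on $\mathbf 1^\perp$ has modulus at most $C_0\sqrt D$;*
2. *if $G$ is uniform in $\mathcal F$ and can be decoded from $H$ with error $1/2$, then the mutual information satisfies $I(G;H)\ge c\,nD\log(n/D)$.*

*Proof.* A uniform $D$-regular graph has property 1 with probability tending to one. This is proved by Cook et al. (2018) for $D\le n^{2/3}$ and by Tikhomirov & Youssef (2019) in the remaining range. Let $\mathcal F$ consist of all such graphs.

Put $m=\lfloor n/2\rfloor$. By the van der Waerden permanent inequality, an $r$-regular bipartite graph with sides of size $m$ has at least $(r/e)^m$ perfect matchings. So $K_{m,m}$ has at least $\prod_{j<D}((m-j)/e)^m$ sequences of $D$ disjoint perfect matchings. Each union arises at most $(D!)^m$ times. The number of $D$-regular graphs is therefore at least
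$$\Big(\tbinom mDe^{-D}\Big)^m\ge\Big(\frac m{eD}\Big)^{mD}.$$
Thus $\log|\mathcal F|\ge c\,nD\log(n/D)$. Fano's inequality gives $I(G;H)\ge\frac12\log|\mathcal F|-\log2$. ∎

For odd $n$, we add a fixed isolated node to each graph of $\mathcal F$.

Suppose that channel $\ell$ applies a nonzero polynomial $q_\ell(A)$, with $G$ uniform in $\mathcal F$. The outputs along $\mathbf 1$ and at the isolated node are independent of $G$ and of the other outputs, so we discard them. Let $\mu_k$ be the eigenvalues on $\mathbf1^\perp$. Choose a number $v_\ell>0$ that bounds $|q_\ell(\mu_k)|$ for all graphs in $\mathcal F$.

Mutual information is at most the mean relative entropy to any fixed law. Comparing channel $\ell$ with $\mathcal N(0,v_\ell^2I)$ gives
$$I(G;H)\le\tfrac12\,\mathbb E_G\sum_{\ell,k}\big(e^{-y_{\ell k}}-1+y_{\ell k}\big)\le\tfrac12\,\mathbb E_G\sum_{\ell,k}\min(y_{\ell k},y_{\ell k}^2),\tag{6}$$
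where $y_{\ell k}=2\log(v_\ell/|q_\ell(\mu_k)|)\in[0,\infty]$.

## A.2 PROOF OF PROPOSITION 1

If the ranges of $Q$ and $Q'$ differ, the Gaussian laws are mutually singular, and both sides are infinite. Otherwise, restrict to the common range and put $\lambda=\lambda(Q,Q')$. The function $\log\cosh$ is convex and vanishes at zero. By (2) and (3),
$$\beta(Q^m,Q'^m)\ge\tfrac12\sum_k\log\cosh(m\lambda_k/2)\ge m\,\beta(Q,Q').\qquad∎$$

## A.3 PROOF OF PROPOSITION 2

Suppose that each channel has covariance $Q^m$, up to a known scalar, where $0\preceq Q\preceq I$. Suppose also that $|Q_{ij}-Q'_{ij}|\ge\kappa$ whenever $A_{ij}\ne A'_{ij}$.

If $G'$ differs from $G$ in $k$ pairs, Lemma 1 with $S=2I$ gives $\beta(Q,Q')\ge k\kappa^2/8$. There are at most $n^{2k}$ such graphs. By Proposition 1 and (1), the error is at most $\sum_{k\ge1}n^{-2k}\le1/n$ once $dm\ge32\kappa^{-2}\log n$.

For GCN, take $Q=P$, $m=2L$ and $\kappa=1/(2D)$.

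For GIN, take $Q=P^2/(|\alpha|+D)^2$ and $m=L$. Off the diagonal, $(P^2)_{ij}=2\alpha A_{ij}+(A^2)_{ij}$, and $(A^2)_{ij}\in\{0,\dots,D\}$. So $\kappa=g/(|\alpha|+D)^2$ is admissible.

For part 3, let $r=2\alpha$. The graph $K_{r,r}$ has $P^2=\alpha^2I+r\mathbf1\mathbf1^\top$ for every balanced bipartition of its nodes. Two different bipartitions, padded with isolated nodes, therefore give the same output law. ∎

## A.4 PROOF OF PROPOSITION 3

**Lemma 3.** *Let $a_1,\dots,a_n$ have norm at most one. At most $(2n+1)^{4R^2}$ integer vectors have the form $(\langle a_i,b\rangle)_{i\le n}$ with $|b|\le R$.*

*Proof.* Start from $\hat b=0$. While some $i$ has $|\langle a_i,b-\hat b\rangle|\ge1/2$, add $\pm a_i/2$ to $\hat b$, with the sign of that inner product. Each step lowers $|b-\hat b|^2$ by at least $1/4$, so there are at most $4R^2$ steps. The signed indices determine the final $\hat b$. Rounding $\langle a_i,\hat b\rangle$ then recovers the integer vector. ∎

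Fix $G$. We describe a competitor $G'$ by the neighborhoods of a few *pivot* nodes, chosen at successively finer scales. The pivots at one scale will make those at the next scale cheap to describe.

**Step 1: subspaces.** Put $w_j=(e_j,Be_j)\in\mathbb R^{2n}$, so that $|w_j|^2\le3$. Let $W$ be the span of these vectors. Define $w'_j$ and $W'$ in the same way for $G'$. The bilinear form
$$\omega\big((x,y),(x',y')\big)=\langle x,y'\rangle-\langle y,x'\rangle$$
equals $\langle\cdot,J\cdot\rangle$ for an orthogonal matrix $J$. Since $B$ is symmetric, $\omega$ vanishes on $W$ and on $W^\perp=\{(-Bx,x)\}$. For any two graphs $G',G''$,
$$\omega(w''_i,w'_j)=(A'-A'')_{ij}/\sqrt D.\tag{7}$$

Let $\Pi$ and $N$ be the orthogonal projections onto $W$ and $W^\perp$. The columns of
$$\begin{pmatrix}-B\\ I\end{pmatrix}(I+B^2)^{-1/2}\qquad\text{and}\qquad\begin{pmatrix}I\\ B'\end{pmatrix}(I+B'^2)^{-1/2}$$
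are orthonormal bases of $W^\perp$ and $W'$. In these bases, $N|_{W'}$ has matrix $-T$. Its singular values $\sigma_k$ therefore lie in $[0,1]$, and $\sum\sigma_k^2=s(G,G')$.

If $A_{ij}\ne A'_{ij}$, then $D^{-1/2}=|\omega(w_i,Nw'_j)|\le3\|T\|$. Hence
$$s(G,G')\ge\frac1{9D}\qquad\text{for }G'\ne G.\tag{8}$$

**Step 2: pivots.** Put $\rho_m=2^{-m}$. Let $M$ be the least integer with $32\rho_M\sqrt D<1$. Then $D\rho_m^2\ge2^{-12}$ for $0\le m\le M$.

Fix $G'$ and a level $m$. Let $\Lambda$ be the operator on $W'$ that multiplies the $k$-th right singular vector of $N|_{W'}$ by $\max(1,\sigma_k/\rho_m)$. Then
$$|\Lambda y|\ge\max\big(|y|,\ |Ny|/\rho_m\big)\qquad\text{for }y\in W'.$$
Start with no pivots. While some $\Lambda w'_j$ is at distance more than $4$ from the span of the vectors $\Lambda w'_p$ already chosen, add the least such $j$ as a pivot.

Suppose that this selects $r_m$ pivots. The parallelepiped spanned by their vectors $\Lambda w'_p$ has volume at least $4^{r_m}$. All eigenvalues of $\Lambda$ are at least one and $|w'_p|\le2$, so the volume is at most $2^{r_m}\det\Lambda$. Thus
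$$r_m\le\sum_{k:\,\sigma_k>\rho_m}\log_2(\sigma_k/\rho_m).$$
In particular $r_0=0$. Summing over the levels gives
$$\sum_m\rho_m^2r_m\le\sum_k\sigma_k^2\sum_{i\ge0}(i+1)4^{-i}\le2s(G,G').\tag{9}$$
When the selection stops, every node $j$ has a vector $z'_j$ in the span of the pivot vectors $w'_p$ such that $y'_j=w'_j-z'_j$ satisfies
$$|y'_j|\le4,\qquad|Ny'_j|\le4\rho_m.\tag{10}$$

**Step 3: graphs with the same pivots.** The *$m$-record* of $G'$ lists its pivots at each of the levels $0,\dots,m$, together with their neighborhoods in $G'$.

Suppose that $G'$ and $G''$ have the same $m$-record. Their pivot vectors coincide, so $z'_j$ and $z''_i$ lie in $W'\cap W''$. Since $\omega$ vanishes on both subspaces,
$$\omega(w''_i,w'_j)=\omega(y''_i,y'_j).$$
Since $\omega$ also vanishes on $W$ and $W^\perp$,
$$\omega(y''_i,y'_j)=\omega\big(\Pi y''_i+\rho_m^{-1}Ny''_i,\ \ \rho_m\Pi y'_j+Ny'_j\big).$$
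By (10), the two arguments have norms at most $\sqrt{32}$ and $\sqrt{32}\,\rho_m$. So (7) gives
$$(A'-A'')_{ij}=\langle a_i,b_j\rangle,\qquad|a_i|\le1,\quad|b_j|\le32\rho_m\sqrt D.\tag{11}$$
The vectors $a_i$ depend on $G$, $G''$ and $m$, but not on $G'$.

At $m=M$, (11) forces the integer matrix $A'-A''$ to vanish. Hence the $M$-record determines the graph.

**Step 4: counting records.** For each $(m-1)$-record that occurs, fix one graph $G''$ having it. By (11) and Lemma 3, each node has at most $(2n+1)^{4096D\rho_{m-1}^2}$ possible neighborhoods among the graphs with that record. Since $D\rho_m^2\ge2^{-12}$, a level-$m$ pivot and its neighborhood have at most $n^{CD\rho_m^2}$ possibilities.

Consider the graphs with $s(G,G')\le t$. By (9), each sequence $(r_1,\dots,r_M)$ accounts for at most $n^{CDt}$ of their records. Also $\sum r_m\le2^{13}Dt$, so there are at most $(M+1)^{2^{13}Dt}\le n^{CDt}$ such sequences. Therefore
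$$\#\{G':s(G,G')\le t\}\le n^{CDt}.$$

Group the graphs $G'\ne G$ by $k=\lceil9D\,s(G,G')\rceil$. Group $k$ has at most $n^{Ck}$ members. By (8), each member has $s(G,G')\ge k/(18D)$. The sum in the proposition is thus at most $\sum_{k\ge1}n^{(C-C_*/18)k}$, which is at most $1/n$ for large $C_*$. ∎

The outer factors in $T$ are contractions, and $\|T\|\le1$. This gives a further bound that we use below:
$$s(G,G')\le\sum_k\min\Big(\frac{\sigma_k(\Delta)^2}D,1\Big)\le\frac{\|\Delta\|_1}{\sqrt D}.\tag{12}$$

## A.5 PROOF OF THEOREM 1

**Upper bound.** The spectrum of $P=\alpha I+A$ lies in $[1,2\alpha]$. Put $E=\log P-\log P'$ and $u_k=\sigma_k(\Delta)/\sqrt D$. By (2), (4) and (5),
$$\beta(P^{2L},P'^{2L})\ge\tfrac12\sum_k\log\cosh\big(L\sigma_k(E)\big)\ge\tfrac12\sum_k\log\cosh(\tau u_k/2).$$
For $u\ge0$, we have $\log\cosh u\ge\frac13\min(u,u^2)$. Together with (12), this gives
$$\beta(P^{2L},P'^{2L})\ge\tfrac1{24}\min(\tau,\tau^2)\sum_k\min(u_k^2,1)\ge\tfrac1{24}\min(\tau,\tau^2)\,s(G,G').$$
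Now apply (1) and Proposition 3.

**Lower bound.** Use the family of Lemma 2. Its eigenvalues on $\mathbf 1^\perp$ satisfy
$$\frac{|\mu_k|}\alpha\le\min\Big(\frac D{D+1},\frac{C_0}{\sqrt D}\Big)\le1-c.$$
Hence $|\log(1+\mu_k/\alpha)|\le C|\mu_k|/\alpha\le C\sqrt D/\alpha$.

In (6), take $q_\ell(\mu)=(\alpha+\mu)^L$, and let $v_\ell$ be its largest value on these eigenvalues over $\mathcal F$. Then $y_{\ell k}\le C\tau$, so $I(G;H)\le Cnd\min(\tau,\tau^2)$. Lemma 2 completes the proof. ∎

## A.6 PROOF OF THEOREM 2

Up to a known scalar, the two kinds of channel have covariances $(B\pm I)^{2L}$. Let $\beta_\pm$ be the corresponding distances between $G$ and $G'$. By Proposition 1 and data processing,
$$\beta_\pm\ge L\,\beta\big((B\pm I)^2+I,\ (B'\pm I)^2+I\big).$$
Define
$$S=2I+B^2+B'^2,\qquad Z=S^{-1/2}(B^2-B'^2)S^{-1/2},\qquad Y=2S^{-1/2}(B-B')S^{-1/2}.$$
Since $(b\pm1)^2+1\le3(1+b^2)$ for real $b$, Lemma 1 applies with $3S$. It gives
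$$\beta_++\beta_-\ge\frac L{36}\big(\|Z+Y\|_F^2+\|Z-Y\|_F^2\big)=\frac L{18}\big(\|Z\|_F^2+\|Y\|_F^2\big).\tag{13}$$

We next compare $Y$ with $T$. Put
$$F=\sqrt2\,S^{-1/2}(I+B^2)^{1/2},\qquad F'=\sqrt2\,S^{-1/2}(I+B'^2)^{1/2}.$$
Then $Y=FTF'^\top$, $FF^\top=I+Z$ and $F'F'^\top=I-Z$. In particular, $\|Z\|\le1$. By polar decomposition,
$$Y=(I+Z)^{1/2}\,\tilde T\,(I-Z)^{1/2},$$
where $\tilde T$ has the same singular values as $T$. Therefore
$$Y-\tilde T=\big((I+Z)^{1/2}-I\big)\tilde T(I-Z)^{1/2}+\tilde T\big((I-Z)^{1/2}-I\big).$$
We have $\|\tilde T\|\le1$, and $|\sqrt{1+z}-1|\le|z|$ for $|z|\le1$. It follows that $\|Y-\tilde T\|_F\le3\|Z\|_F$. Hence
$$s(G,G')\le\big(\|Y\|_F+3\|Z\|_F\big)^2\le10\big(\|Y\|_F^2+\|Z\|_F^2\big).$$

By (13), the total distance over all channels is at least $\lfloor d/2\rfloor L\,s(G,G')/180$. Since $\lfloor d/2\rfloor\ge d/3$, (1) and Proposition 3 prove the theorem with $C=540C_*$. ∎

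## A.7 PROOF OF THEOREM 3

Let $G$ be uniform in the family of Lemma 2.

**Part 1.** Discard the channels with $p_\ell=0$. Put $a=(C_0+1)\sqrt D$. Apply (6) with $q_\ell(\mu)=p_\ell(\mu+\theta)$ and $v_\ell=\max_{|u|\le a}|p_\ell(u)|$. Factoring $p_\ell$ over its complex roots $z$, counted with multiplicity, gives
$$\frac{y_{\ell k}}2\le\sum_z\log\Big(1+\frac{2a}{|\mu_k+\theta-z|}\Big).$$

Let $\theta$ be uniform in $[-\sqrt D,\sqrt D]$. For every $u>0$, the probability that $|\mu_k+\theta-z|\le u\sqrt D$ is at most $u$. So each summand has mean at most
$$\int_0^1\log\Big(1+\frac{2(C_0+1)}u\Big)du\le C.$$
The right side of (6) thus has mean at most $CndL$ over $\theta$. By Lemma 2, it is at least $c\,nD\log(n/D)$ at every shift that permits reconstruction. Markov's inequality proves the claim.

**Part 2.** Write $\mathsf h$ for differential entropy. Given $G$, the map $X\mapsto H$ is $K^L$-bi-Lipschitz. Its Jacobian determinant has modulus at least $K^{-ndL}$ almost everywhere. Hence
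$$\mathsf h(H\mid G)\ge\mathsf h(X)-ndL\log K.$$
The map fixes the origin, so $\mathbb E\|H\|_F^2\le K^{2L}nd$. Gaussians maximize entropy at a given second moment, and therefore
$$\mathsf h(H)\le\mathsf h(X)+ndL\log K.$$
Thus $I(G;H)\le2ndL\log K$, and Lemma 2 applies. ∎

## A.8 PROOF OF THEOREM 4

Every candidate matrix $P'$ has spectrum in $[1/3,5/3]$. If $\|x\|_\infty\le R$, then $|P^{-L}h|\le2R\sqrt n$, so $G$ passes the test. A graph $G'\ne G$ can pass only if
$$|Ux|\le3R\sqrt n,\qquad U=P'^{-L}P^L.\tag{14}$$
We bound the probability of (14) by showing that $U$ has strongly expanding directions.

**Step 1: a small-ball bound.** Let $V$ be the $r\times n$ matrix whose rows are the first $r$ right singular vectors of $U$. By the Cauchy–Binet formula, some $r\times r$ minor of $V$ has modulus at least $n^{-r/2}$. Conditioning on the coordinates of $x$ outside this minor shows that $Vx$ has density at most $(K\sqrt n)^r$.

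Event (14) puts $Vx$ in a box with side lengths $6R\sqrt n/\sigma_k(U)$. Put $b=\log(6KRn)>0$, and choose $r$ to include exactly the singular values above $e^b$. Then
$$\Pr[(14)]\le\exp\Big(-\sum_k(\log\sigma_k(U)-b)_+\Big).$$
Let $\xi_k$ be the eigenvalues of $E=\log P-\log P'$. Since $UU^\top=P'^{-L}P^{2L}P'^{-L}$, (4) gives $(L\xi_k)_k\prec(\log\sigma_k(U))_k$. Hence
$$\Pr[(14)]\le\exp\Big(-\sum_k(L\xi_k-b)_+\Big).\tag{15}$$

**Step 2: the positive part of $E$ is large.** Both $P$ and $P'$ have trace $n$. Therefore
$$0=\operatorname{tr}P-\operatorname{tr}P'=\operatorname{tr}(ME),\qquad M=\int_0^1e^{\log P'+uE}\,du.$$
The spectrum of $M$ lies in $[1/3,5/3]$. The positive and negative parts of $E$ thus satisfy $\operatorname{tr}E_-\le5\operatorname{tr}E_+$. With (5), this gives
$$\operatorname{tr}E_+\ge\frac{\|E\|_1}6\ge\frac{\|\Delta\|_1}{10\alpha}.$$

**Step 3: few eigenvalues carry most of it.** Expand
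$$E=\sum_{j\ge1}\frac{(-1)^{j+1}}{j\alpha^j}\big(A^j-A'^j\big),\qquad A^j-A'^j=\sum_{i=0}^{j-1}A^i\Delta A'^{\,j-1-i}.$$
The sum of the first eleven terms has its range in the span of the ranges of $\Delta,A\Delta,\dots,A^{10}\Delta$. Its rank is therefore at most $11\operatorname{rank}\Delta$. The remaining terms have total trace norm at most
$$3\Big(\frac23\Big)^{11}\frac{\|\Delta\|_1}\alpha\le\frac{\|\Delta\|_1}{20\alpha}.$$
By the Eckart–Young–Mirsky theorem, this also bounds the sum of the singular values of $E$ after the first $11\operatorname{rank}\Delta$. By Step 2, some set of at most $11\operatorname{rank}\Delta$ positive eigenvalues of $E$ has sum at least $\|\Delta\|_1/(20\alpha)$.

The product of the nonzero eigenvalues of the symmetric integer matrix $\Delta$ is a nonzero integer. The arithmetic–geometric mean inequality then gives $\operatorname{rank}\Delta\le\|\Delta\|_1$. Consequently,
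$$\sum_k(L\xi_k-b)_+\ge\Big(\frac L{20\alpha}-11b\Big)\|\Delta\|_1\ge C_*\sqrt D\log n\,\|\Delta\|_1\ge C_*D\log n\cdot s(G,G').$$
The second inequality uses the hypothesis on $L$, and the third uses (12).

By (15) and Proposition 3, the probability that (14) holds for any $G'\ne G$ is at most $1/n$. ∎
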